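# What Can We Track Without the Triangle Inequality in Dueling Bandits?

Claude

*Autonomous unpublished manuscript*

## Abstract

For non-stationary $K$-armed dueling bandits, Suk and Agarwal (2023) obtain dynamic regret $\tilde O(\sqrt{KT}+(KV)^{1/3}T^{2/3})$, where $V$ is the Condorcet winner variation. They assume both strong stochastic transitivity (SST) and the stochastic triangle inequality (STI). They show that significant shifts cannot be tracked if either assumption is dropped, and ask whether a weaker notion of shift can be. We determine the minimax regret in terms of $V$ for each remaining class in their hierarchy. Under STI alone, and hence under the Condorcet condition, regret is linear even if $V=0$ and the regret of every arm is constant in time. This rules out every notion of shift defined through the regrets of the arms. Under SST alone, the minimax regret is
$$\tilde\Theta\big(\min\{T,\;K\sqrt T+(K^2V)^{1/3}T^{2/3}\}\big).$$
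Thus, up to logarithms, the price of dropping the triangle inequality is that $K$ becomes $K^2$.

## 1 Introduction

In the $K$-armed dueling bandit problem (Yue et al., 2012), a learner repeatedly picks two arms and sees a noisy comparison between them. The model suits search and recommendation, where users compare two results more readily than they score one. Since tastes drift, the preference matrix may change over time. The learner's *dynamic regret* is then measured against the current Condorcet winner.

The achievable regret depends on how change is measured. Saha and Gupta (2022) gave optimal bounds in terms of the number of switches and the total variation of the whole matrix. Buening and Saha (2023) studied two measures that ignore harmless changes. One is the number $\tilde L$ of *significant shifts*, which occur when every arm has incurred large regret. The other is the *Condorcet winner variation* $V$, which counts only changes in the current winner's row.

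Under SST∩STI, Buening and Saha obtained regret $\tilde O(K\sqrt{(\tilde L+1)T})$ and $\tilde O(K\sqrt T+(K^2V)^{1/3}T^{2/3})$ by sampling all $K^2$ pairs. Suk and Agarwal (2023, Theorem 4 and Corollary 5) improved these to $\tilde O(\sqrt{K(\tilde L+1)T})$ and
$$\tilde O\big(\sqrt{KT}+(KV)^{1/3}T^{2/3}\big).\tag{1}$$

They also showed that regret can be linear with $\tilde L=0$ under SST alone or STI alone. In their hard instances, however, two arms alternate between best and worst, so $V=\Omega(T)$. This leaves open whether (1) needs either assumption. Their conclusion asks more broadly for weaker notions of shift that can be tracked in the Condorcet setting.

**Question.** *How much of the guarantee (1) survives outside SST∩STI?*

### 1.1 Our Contributions

Call a measure of non-stationarity *regret-based* if it depends only on the per-round regrets of the arms and vanishes on stationary environments. The number of significant shifts is regret-based, whatever threshold defines significance.

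**Theorem 1 (Informal).** *Under STI alone, every algorithm can be forced into linear regret although $V=0$ and every regret-based measure is zero.*

So the answer to Suk and Agarwal's question is negative for all such measures. Their results treat SST and STI alike, but here the two conditions separate.

**Theorem 2 (Informal).** *Under SST alone, the minimax regret is $\tilde\Theta(\min\{T,K\sqrt T+(K^2V)^{1/3}T^{2/3}\})$.*

In particular, the all-pairs rate that Suk and Agarwal improved under SST∩STI is the optimal rate under SST.

We also consider a count $\hat L$ that registers a shift as soon as some *former winner* incurs significant regret. It lies between $\tilde L$ and the number of winner switches, and we determine its minimax rate. The table omits logarithms and the cap at $T$. Its first row (upper bounds) and first column follow from Suk and Agarwal (2023). The other four entries are new.

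| Class | In terms of $\tilde L$ | In terms of $V$ | In terms of $\hat L$ |
|---|---|---|---|
| SST∩STI | $\sqrt{K(\tilde L+1)T}$ | $\sqrt{KT}+(KV)^{1/3}T^{2/3}$ | $\sqrt{K(\hat L+1)T}$ |
| SST | $T$ | $K\sqrt T+(K^2V)^{1/3}T^{2/3}$ | $K^{3/2}\sqrt{(\hat L+1)T}$ |
| STI or Condorcet | $T$ | $T$ | $T$ |

Our lower bounds hold for algorithms that know the amount of change, and therefore also for adaptive ones. Our upper bounds use this knowledge.

**Key Challenge in Matching the Lower Bound.** Without STI, a bad arm may lose only to the current winner and tie with all other arms. If the role of winner rotates among $K/2$ good arms, the evidence against a bad arm is diluted by a factor of order $K$. This gives the lower bound. It also hides the cost of exploration, since an arm that ties with an optimal arm may still be very bad. Our algorithm therefore runs a shorter copy of itself on each challenger before committing to a long comparison.

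### 1.2 Related Work

**Dueling bandits.** With a fixed Condorcet winner as benchmark, regret $O(\sqrt{KT})$ needs no transitivity (Saha and Gaillard, 2022). Earlier dynamic bounds outside SST∩STI count changes of the matrix or the winner, or use the variation of the whole matrix (Saha and Gupta, 2022; Kolpaczki et al., 2022; Buening and Saha, 2023). Suk and Agarwal (2024) work under a condition weaker than SST and also count approximate winner changes. Each of these quantities can grow linearly in $T$ while $V=0$. To our knowledge, no upper bound in terms of $V$ was known under SST alone, and the best lower bound was of order (1).

Replacing an incumbent only after a clear defeat is the principle of Interleaved Filter (Yue et al., 2012). Falahatgar et al. (2017) use it under SST alone for stationary best-arm identification. The device of averaging matrices so that all duels look fair, used in Theorems 4 and 7, is from Suk and Agarwal (2023).

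**Non-stationary multi-armed bandits.** Variation budgets and periodic restarts come from Besbes et al. (2014), and significant shifts from Suk and Kpotufe (2022). Our schedule of trials follows the random multi-scale schedules of Auer et al. (2019) and Wei and Luo (2021). Testing randomly drawn arms when many arms are good is standard for infinite-armed bandits (Berry et al., 1997). Zhang (2026) obtains near-optimal switching regret against an oblivious adversary without knowing the number of switches. In these models reward gaps add, so the dilution described above cannot occur.

## 2 Problem Formulation

There are $K\ge2$ arms and $T\ge2$ rounds. An oblivious adversary fixes antisymmetric gap matrices $\delta_t\in[-\frac12,\frac12]^{K\times K}$. At round $t$ the learner plays $(i_t,j_t)$ and observes $O_t\sim\mathrm{Ber}(\frac12+\delta_t(i_t,j_t))$.

**Conditions on Preferences.**

**Definition 1.** The *Condorcet condition* holds if each round has a winner $a_t^*$ with $\delta_t(a_t^*,a)\ge0$ for all $a$.

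**Definition 2.** Suppose each round has a total order $\succ_t$, with top arm $a_t^*$, such that $\delta_t(i,j)\ge0$ whenever $i\succeq_tj$. The following conditions are required for all $i\succeq_tj\succeq_tk$:

- SST: $\delta_t(i,k)\ge\max\{\delta_t(i,j),\delta_t(j,k)\}$.
- STI: $\delta_t(i,k)\le\delta_t(i,j)+\delta_t(j,k)$.

As in Suk and Agarwal (2023), ties are allowed. Remark 1 shows that our lower bounds do not depend on exact ties.

**Regret Notion.** Write $r_t(a)=\delta_t(a_t^*,a)$ and
$$\mathrm{DR}(T)=\sum_{t=1}^T\frac{r_t(i_t)+r_t(j_t)}2 .$$

**Measures of Non-Stationarity.** The Condorcet winner variation is
$$V_T=\sum_{t=2}^T\max_a|\delta_t(a_t^*,a)-\delta_{t-1}(a_t^*,a)| .$$
We also use the regret-based quantity
$$U_t=\sum_{s=2}^t\max_a\,(r_s(a)-r_{s-1}(a))_+ .$$

Arm $a$ has *significant regret* on $[s_1,s_2]$, where $s_1<s_2$, if $\sum_{t=s_1}^{s_2}r_t(a)\ge\sqrt{K(s_2-s_1)}$. Set $\tau_0=1$. Let $\tau_{i+1}$ be the first $t$ such that every arm has significant regret on some subinterval of $[\tau_i,t]$. Then $\tilde L$ is the number of these shifts up to time $T$.

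**Definition 3.** An interval $I$ is *calm* if, for every $s\in I$, the arm $a_s^*$ has no significant regret on any subinterval of $I\cap[s,T]$. Let $\hat L+1$ be the least number of calm intervals that partition $[T]$.

An interval with a single winner is calm, so $\hat L$ is at most the number of winner switches. No $[\tau_i,\tau_{i+1}]$ fits inside a calm interval, because that interval's first winner has no significant regret there. Hence $\tilde L\le\hat L$.

**Lemma 3.** *Assume SST. If $a\succeq_tb$, then $\delta_t(c,a)\le\delta_t(c,b)$ for every $c$. Consequently $r_t(b)=\max_a\delta_t(a,b)$ and $U_T\le V_T$.*

*Proof.* If $c\succeq_ta$ or $b\succeq_tc$, the first claim is SST. Otherwise $\delta_t(c,a)\le0\le\delta_t(c,b)$. Applying it to $a_t^*\succeq_ta$ and using antisymmetry gives $\delta_t(a,b)\le r_t(b)$. Finally,
$$r_t(b)-r_{t-1}(b)\le\delta_t(a_t^*,b)-\delta_{t-1}(a_t^*,b).\qquad\blacksquare$$

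## 3 Hardness of the Condorcet Winner Variation

Each lower bound draws an environment from a finite family and bounds the average regret. It therefore suffices to consider deterministic algorithms. Gaps that are not specified, directly or by antisymmetry, are zero.

**Theorem 4.** *Let $K\ge4$. For every algorithm there is an STI environment with $V_T=0$ and $\hat L=0$, in which $r_t(a)$ does not depend on $t$ for any $a$, such that*
$$\mathbb E[\mathrm{DR}(T)]\ge\Big(1-\frac3K\Big)\frac T4 .$$

*Proof.* Draw a uniformly random set $G$ of three arms. At each round, draw $z_t$ uniformly from $G$, independently of the past. For $b\notin G$, set
$$\delta_t(a,b)=\tfrac14\quad(a\in G\setminus\{z_t\}),\qquad \delta_t(b,z_t)=\tfrac12 .$$
Order the arms in three tiers,
$$G\setminus\{z_t\}\ \succ_t\ [K]\setminus G\ \succ_t\ z_t.$$
Put at the top an arm $a_t^*\in G\setminus\{z_{t-1},z_t\}$, where $z_0=z_1$. Such an arm exists because $|G|=3$.

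To check STI, let $i\succeq_tj\succeq_tk$ with $\delta_t(i,k)>0$. Then $i$ and $k$ lie in consecutive tiers, and $j$ lies in one of these two. So one of $\delta_t(i,j)$ and $\delta_t(j,k)$ equals $\delta_t(i,k)$.

At both rounds $t-1$ and $t$, the row of $a_t^*$ is $0$ on $G$ and $\frac14$ outside $G$. Thus $V_T=0$ and $r_t(a)=\frac14\mathbf 1\{a\notin G\}$. All winners lie in $G$, so $\hat L=0$.

Given $G$, the matrices are independent and have mean zero, since $\frac23\cdot\frac14=\frac13\cdot\frac12$. The outcomes are therefore independent fair coins whatever $G$ is. Hence each played arm lies outside $G$ with probability $1-3/K$. ∎

These regrets are also those of the stationary environment in which $G$ beats its complement by $\frac14$. So every regret-based measure vanishes on this family.

Under SST, a zero-regret arm cannot lose to another arm. The evidence against bad arms can then no longer be cancelled in this way, but it can be diluted.

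**Theorem 5.** *There is a universal $c>0$ with the following property. For every $V\ge0$ and every algorithm, some SST environment with $V_T\le V$ has*
$$\mathbb E[\mathrm{DR}(T)]\ge c\min\big\{T,\ K\sqrt T+(K^2V)^{1/3}T^{2/3}\big\}.$$
*For $V=0$, the regret of each arm in this environment is constant in time.*

*Proof.* Set
$$B=\min\big\{T,\max\{1,\lfloor(V\sqrt T/K)^{2/3}\rfloor\}\big\},\qquad n=\lceil T/B\rceil,$$
$$k=\lfloor K/2\rfloor,\qquad\Delta=\min\Big\{\frac14,\frac{k}{32\sqrt n}\Big\}.$$
Split $[T]$ into $B$ blocks of length at most $n$, generated independently as follows.

*Construction.* Draw a uniformly random set $G$ of $k$ arms. Number the rounds of the block from $1$, and draw $w_1,w_2,\dots$ independently and uniformly from $G$. At round $t$, call $w_t$ and $w_{t+1}$ *active*. Set $\delta_t(a,b)=\Delta$ when $a$ is active and $b\notin G$. Rank $w_t$ first, then $w_{t+1}$ if it is different, then the rest of $G$, and then the other arms.

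A positive gap remains equal to $\Delta$ if its first arm is moved up the order or its second arm is moved down. So SST holds, and $r_t(a)=\Delta\mathbf 1\{a\notin G\}$.

Within a block, the winner $w_t$ was already active at round $t-1$, so its row is unchanged. Only block boundaries contribute to the variation, and $V_T\le2\Delta(B-1)$. This is zero if $B=1$. Otherwise it is at most $KB^{3/2}/\sqrt T\le V$.

*Information.* Fix the history before the block, and fix $G$. Every outcome has probability in $[\frac14,\frac34]$ under every matrix. Among the rounds before $t$, only round $t-1$ has a likelihood that depends on $w_t$. So, given those outcomes and $w_1,\dots,w_{t-1}$, Bayes' rule assigns probability at most $3/k$ to each value of $w_t$. The arm $w_{t+1}$ is still uniform.

Given the past outcomes, any fixed arm is therefore active with probability at most $4/k$. The conditional mean of $O_t$ is within $4\Delta/k$ of $\frac12$.

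Let $\mathbb P_G$ be the law of the block's outcomes, and let $\mathbb P_0$ be the law of fair coins. The chain rule and $\mathrm{kl}(\frac12+x,\frac12)\le4x^2$ give
$$\mathrm{KL}(\mathbb P_G\,\|\,\mathbb P_0)\le\frac{64n\Delta^2}{k^2}\le\frac1{16}.$$
By Pinsker's inequality, their total variation distance is at most $\frac14$.

*Regret.* Under $\mathbb P_0$, the expected fraction of pulls outside $G$ is at least $\frac12$ on average over $G$. Under $\mathbb P_G$ this average is therefore at least $\frac14$. Summing over blocks,
$$\mathbb E[\mathrm{DR}(T)]\ge T\Delta/4=\Omega\big(\min\{T,K\sqrt{BT}\}\big).$$
Substituting $B$ proves the theorem. ∎

**Remark 1 (Unique winners).** For $i\succ_tj$, replace $\delta_t(i,j)$ by $(1-\epsilon)\delta_t(i,j)+\epsilon/2$. This preserves SST and STI and makes every preference strict. It changes $V_T$ by at most $\epsilon T$ and the expected regret by $O(\epsilon T^2)$. So the lower bounds persist with unique winners, at an arbitrarily small cost in variation.

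## 4 Dynamic Regret Upper Bounds under SST

Theorem 5 is tight up to logarithms.

**Theorem 6.** *There is an algorithm that, given $K$, $T$ and $V$, satisfies*
$$\mathbb E[\mathrm{DR}(T)]=O\big(K\sqrt T\log^6T+(K^2V)^{1/3}T^{2/3}\log^4T\big)$$
*on every SST environment with $U_T\le V$. In particular, this holds whenever $V_T\le V$.*

The count $\hat L$ can also be tracked under SST, at a larger price in $K$. The proof is in Appendix A.

**Theorem 7.** *Let $K\ge4$ and $1\le M\le T$. The minimax regret over SST environments with $\hat L+1\le M$ is $\Omega(\min\{T,K^{3/2}\sqrt{MT}\})$ and $O(K^{3/2}\sqrt{MT}\log(KT))$.*

## 5 Algorithm

### 5.1 Difficulty of Exploring Safely

Suppose first that $U_T=0$, so that a former winner has zero regret forever. A natural plan is to keep an incumbent, match it against random challengers, and replace it after a clear defeat. By SST, a replacement is ranked above the incumbent at some round of their match. The plan succeeds once it draws a challenger that is the winner often enough during its match.

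The difficulty is the regret of the challengers. A very bad challenger can tie with the incumbent for an entire match. So before a match of length $\ell$, we run the algorithm recursively for $\ell$ rounds, with the challenger as its incumbent. This returns an arm of regret $\tilde O(K/\sqrt\ell)$.

The recursion creates a second difficulty: it may replace the very challenger that would have exposed the outer incumbent. Lemma 3 resolves this. An arm that beats a good challenger beats a bad outer incumbent by at least as much. We therefore let every match test the incumbents at *all* levels of the recursion, with lower thresholds at outer levels.

### 5.2 Nested Challenges

Let $d=\lceil\log_2T\rceil+1$, let $P$ be the power of two in $[12d^2,24d^2)$, and set
$$\gamma=192Pd^4K=O(K\log^6T).$$
The algorithm keeps a global stack of arms $b_1,\dots,b_h$, with $b_h$ on top. We call its positions *slots*.

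> **Algorithm 1: $\mathsf{Match}(c,I)$**, for a challenger $c$ and an interval $I$.
>
> 1. At each round of $I$, draw $i\in[h]$ uniformly and play $(c,b_i)$.
> 2. Let $Z_i=h\sum_t(O_t-\frac12)$, summed over the rounds at which $i$ was drawn.
> 3. At the end of $I$, set $b_i\leftarrow c$ for every $i$ with $Z_i>2id^2\sqrt{|I|}$.

> **Algorithm 2: $\mathsf{Climb}(n)$**, for $n$ a power of two. The call lasts $n$ rounds. *Its slot* is the current top slot $h$.
>
> 1. If $n\le\gamma^2$, play $(b_h,b_h)$ for $n$ rounds and return.
> 2. Run $\mathsf{Climb}(n/2)$.
> 3. Split the remaining rounds into $P$ *periods* of length $m=n/(2P)$. In each period, independently:
>    - Draw a length $\ell\in\{1,2,4,\dots,m\}$ and a parity, both uniformly. Cut the period into *windows* of length $\ell$, numbered from $1$.
>    - Mark each window of that parity, other than window $1$, independently with probability $\frac18\sqrt{\ell/n}$.
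>    - For each marked window $I$, run a *trial*. At the start of the preceding window, push a uniformly random arm and run $\mathsf{Climb}(\ell)$. Then pop the top arm $c$ and run $\mathsf{Match}(c,I)$.
>    - Outside trials, play $(b_h,b_h)$.

The parity rule keeps the trials of a period disjoint. Call lengths at least halve with each push, so $h\le d$.

We may assume $V\le T$. Let $N$ be the largest power of two not exceeding $\min\{T,(\gamma T/V)^{2/3}\}$, where the second term is infinite if $V=0$. The full algorithm starts with one arbitrary arm on the stack and runs $\mathsf{Climb}(N)$ repeatedly. For the analysis, we complete the last call by repeating the final matrix. This adds no variation and gives at most $2T$ rounds.

## 6 Regret Analysis

We show that $\mathsf{Climb}(n)$ leaves in its slot an arm whose regret is at most $\gamma/\sqrt n$ plus the variation since the call began. Theorem 6 then follows from a recursion on the cost.

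### 6.1 Outcomes of Matches

For a match on $I$, let $D_i=\sum_{t\in I}\delta_t(c,b_i)$. Let $\mathcal E_1$ be the event that $|Z_i-D_i|\le d^2\sqrt{|I|}$ for all matches and slots.

Given the history before the match, $Z_i$ has mean $D_i$ and is a sum of $|I|$ independent variables in $[-d/2,d/2]$. There are at most $2T$ matches. Hoeffding's inequality and $d\ge2$ give
$$\mathbb P(\mathcal E_1^c)\le4Td\,e^{-2d^2}\le4Te^{-3d}.$$

On $\mathcal E_1$, the thresholds in Algorithm 1 have three consequences.

- **(M1)** If $b_i$ is replaced, then $\delta_t(c,b_i)>0$ for some $t\in I$.
- **(M2)** If $b_j$ is replaced, $i<j$ and $D_i\ge D_j$, then $b_i$ is replaced. Indeed, $Z_i\ge Z_j-2d^2\sqrt{|I|}>2(j-1)d^2\sqrt{|I|}$.
- **(M3)** If $D_i>3d^3\sqrt{|I|}$, then $b_i$ is replaced.

### 6.2 Finding a Good Arm

Fix a call of length $n$ that starts at round $t_0$, and put $\Delta=\gamma/\sqrt n$. Call arm $a$ *good* at round $t\ge t_0$ if
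$$r_t(a)\le\Delta+U_t-U_{t_0}.\tag{2}$$
The definition of $U_t$ and Lemma 3 give the following.

- **(G1)** The winner is good. An arm that is good at one round is good at all later rounds.
- **(G2)** If $a$ is good at round $t$ and $b$ is not, then $r_t(a)<r_t(b)$ and so $a\succ_tb$. Hence $\delta_t(a,b)\ge0$, and $\delta_t(c,b)\ge\delta_t(c,a)$ for all $c$. Also, $\delta_t(a_t^*,b)>\Delta$.

**Lemma 8.** *On $\mathcal E_1$, a challenger that replaces an arm which was good at the start of the match is good at its end. Consequently, a slot that holds a good arm at a moment between matches holds a good arm from then on.*

*Proof.* By (M1), the challenger strictly beats a good arm at some round. By (G2) it is good at that round, and by (G1) it stays good. ∎

Now suppose $n>\gamma^2$, and set
$$\beta=\frac{3d^3}{\Delta}=\frac{\sqrt n}{64PdK}>1.$$
Consider the windows of all dyadic lengths in one period. A window $I$ is *heavy* for arm $a$ if $a_t^*=a$ for at least $\beta\sqrt{|I|}$ rounds of $I$. The pair $(a,I)$ is *useful* if $I$ and at least two earlier windows of the same length in that period are heavy for $a$.

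For a useful pair, $a$ has been the winner before the window preceding $I$ begins. Usefulness depends only on the environment and the position of the call.

**Lemma 9.** *Suppose the call marks $I$ and pushes $a$ for the resulting trial, where $(a,I)$ is useful. On $\mathcal E_1$, the call's slot holds a good arm at the end of the trial.*

*Proof.* By (G1), $a$ is good throughout the trial. Let $h$ be the call's slot, so that $a$ is pushed into slot $h+1$.

*Case 1: $a$ is replaced during the recursive call.* Consider the match in which this happens. Let $c$ be its challenger, and let $b$ be the arm in slot $h$ during it. By Lemma 8, $c$ is good at the end of this match.

If $b$ is also good by then, slot $h$ ends the match with a good arm whether or not $b$ is replaced. Otherwise, by (G1), $b$ is not good at any round of the match. Then (G2) gives $D_h\ge D_{h+1}$, and (M2) puts $c$ in slot $h$. Either way, Lemma 8 keeps a good arm in that slot afterwards.

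*Case 2: $a$ is not replaced.* Then $a$ is the challenger on $I$. Let $b$ be the arm in slot $h$ during $I$. If $b$ is good by the end of $I$, both possible occupants of the slot are good.

Otherwise, (G2) gives $\delta_t(a,b)\ge0$ throughout $I$, and $\delta_t(a,b)>\Delta$ whenever $a$ is the winner. Hence
$$D_h>\Delta\beta\sqrt{|I|}=3d^3\sqrt{|I|},$$
and (M3) puts $a$ in slot $h$. ∎

Useful pairs are plentiful, however the winner moves.

**Lemma 10.** *In every period, $\displaystyle\sum_{(a,I)\text{ useful}}\sqrt{|I|}\ge\frac m{2\beta}$.*

*Proof.* Fix $a$, and let $m_a$ be the number of rounds of the period at which it is the winner. Starting from the whole period, repeatedly halve any current window that is heavy for $a$. Single rounds are not heavy because $\beta>1$. So this ends in a partition into windows that are not heavy.

Each part is either the whole period or one half of a heavy window. Therefore
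$$m_a\le\beta\sqrt m+\sqrt2\,\beta\sum_{I\text{ heavy for }a}\sqrt{|I|}.$$
At each length, at most two heavy windows fail to form a useful pair with $a$. Together they contribute at most $2\sqrt m/(1-2^{-1/2})<7\sqrt m$ to the sum.

Summing over $a$ and using $\sum_am_a=m$ gives
$$\sum_{(a,I)\text{ useful}}\sqrt{|I|}\ge\frac m{\sqrt2\,\beta}-8K\sqrt m .$$
Since $n=2Pm$, we have $\beta\le\sqrt m/(40K)$. The subtracted term is thus at most $m/(5\beta)$, and $1/\sqrt2-1/5>1/2$. ∎

There are at most $2d$ choices of length and parity. By Lemma 10, one of them accounts for at least $m/(4d\beta)$ of the sum. Given this choice, independence across windows shows that the period tries no useful pair with probability at most
$$\exp\Big(-\frac1{8K\sqrt n}\cdot\frac m{4d\beta}\Big)=e^{-1}.$$
So each period tries a useful pair with probability at least $1/(4d)$. All $P$ periods fail with probability at most $e^{-3d}$.

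Let $\mathcal E_2$ be the event that every call longer than $\gamma^2$ tries a useful pair. Distinct calls occupy distinct dyadic intervals, of which there are at most $4T$. Since $2^d\ge2T$,
$$\mathbb P\big((\mathcal E_1\cap\mathcal E_2)^c\big)\le8Te^{-3d}\le1/T.\tag{3}$$

**Proposition 11.** *On $\mathcal E_1\cap\mathcal E_2$, the following holds for every call. The arm in its slot when it ends, and every later occupant of that slot before it is popped, satisfies (2) from then on.*

*Proof.* If $n\le\gamma^2$, every arm is good. Otherwise apply Lemma 9, then Lemma 8 and (G1). ∎

### 6.3 Proof of Theorem 6

Fix a top-level call, and let $u$ be the increase of $U_t$ between its first and last rounds. Assign a number $C$ to this call and to every call inside it. For a call of length $n\le\gamma^2$, set $C=n$. Otherwise set
$$C=C_0+\gamma\sqrt{n/2}+\sum_j\big(C_j+\gamma\sqrt{\ell_j}\big).\tag{4}$$
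Here $C_0$ belongs to the call in step 2. The sum is over the trials in step 3, where trial $j$ has window length $\ell_j$ and its recursive call has value $C_j$.

**$C$ bounds the regret.** At a round $t$ of a call, let $x_t$ be the largest regret among the arms in its slot, in the slots above it, and the current challenger if there is one. We claim that $\sum_t(x_t-u)_+\le C$ on $\mathcal E_1\cap\mathcal E_2$.

The claim is immediate for $n\le\gamma^2$. For longer calls we use induction and bound the maximum by a sum.

- The first half contributes at most $C_0$.
- In the second half, the call's own slot has regret at most $\gamma/\sqrt{n/2}+u$, by Proposition 11 applied to the call in step 2. This contributes $\gamma\sqrt{n/2}$.
- During the recursive call of trial $j$, the higher slots and challengers contribute at most $C_j$.
- The challenger popped in trial $j$ has regret at most $\gamma/\sqrt{\ell_j}+u$, again by Proposition 11. It contributes $\gamma\sqrt{\ell_j}$.

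This proves the claim. For the top-level call, $x_t$ bounds the regret of both played arms. So on $\mathcal E_1\cap\mathcal E_2$ its regret is at most $C+Nu$.

**The expectation of $C$.** We show by induction that $\mathbb E[C]\le4\gamma\sqrt n$. This holds for $n\le\gamma^2$. For a longer call, whichever length $\ell$ a period draws, its expected contribution to $\sum_j\sqrt{\ell_j}$ is at most
$$\frac m\ell\cdot\frac18\sqrt{\frac\ell n}\cdot\sqrt\ell=\frac m{8\sqrt n}.$$
Thus $\mathbb E\sum_j\sqrt{\ell_j}\le\sqrt n/16$. Recursive calls use fresh randomness, so (4) gives
$$\mathbb E[C]\le5\gamma\sqrt n\Big(\frac1{\sqrt2}+\frac1{16}\Big)<4\gamma\sqrt n.$$

**Summing over calls.** There are at most $2T/N$ top-level calls, and their values of $u$ sum to at most $V$. Together with (3),
$$\mathbb E[\mathrm{DR}(T)]\le\frac{8\gamma T}{\sqrt N}+NV+1=O\big(\gamma\sqrt T+\gamma^{2/3}V^{1/3}T^{2/3}\big).$$
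Substituting $\gamma=O(K\log^6T)$ completes the proof. ∎

## 7 Conclusion

The two assumptions behind (1) play different roles. Without SST, neither the Condorcet winner variation nor any regret-based measure controls dynamic regret. Without STI, the minimax dependence on $V$ and $T$ is unchanged up to logarithms, but $K$ must be replaced by $K^2$.

Our algorithm uses $V$ to set its restart length. We do not know whether the same rate under SST is attainable without this knowledge. We have not tried to optimize the logarithmic factors.

## References

- P. Auer, P. Gajane and R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. COLT, 2019.
- D. Berry, R. Chen, A. Zame, D. Heath and L. Shepp. Bandit problems with infinitely many arms. *Annals of Statistics*, 1997.
- O. Besbes, Y. Gur and A. Zeevi. Stochastic multi-armed-bandit problem with non-stationary rewards. NeurIPS, 2014.
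- T. Kleine Buening and A. Saha. ANACONDA: An improved dynamic regret algorithm for adaptive non-stationary dueling bandits. AISTATS, 2023. arXiv:2210.14322.
- M. Falahatgar, Y. Hao, A. Orlitsky, V. Pichapati and V. Ravindrakumar. Maxing and ranking with few assumptions. NeurIPS, 2017.
- P. Kolpaczki, V. Bengs and E. Hüllermeier. Non-stationary dueling bandits. arXiv:2202.00935, 2022.
- A. Saha and P. Gaillard. Versatile dueling bandits: Best-of-both-world analyses for online learning from preferences. arXiv:2202.06694, 2022.
- A. Saha and S. Gupta. Optimal and efficient dynamic regret algorithms for non-stationary dueling bandits. ICML, 2022. arXiv:2111.03917.
- J. Suk and A. Agarwal. When can we track significant preference shifts in dueling bandits? NeurIPS, 2023. arXiv:2302.06595.
- J. Suk and A. Agarwal. Non-stationary dueling bandits under a weighted Borda criterion. arXiv:2403.12950, 2024.
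- J. Suk and S. Kpotufe. Tracking most significant arm switches in bandits. COLT, 2022.
- C.-Y. Wei and H. Luo. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. COLT, 2021.
- Y. Yue, J. Broder, R. Kleinberg and T. Joachims. The K-armed dueling bandits problem. *Journal of Computer and System Sciences*, 2012.
- M. Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547, 2026.

## Appendix A: Proof of Theorem 7

**Lower bound.** Split $[T]$ into $M$ blocks of length at most $n=\lceil T/M\rceil$. Put
$$k=\lfloor K/2\rfloor\ge2,\qquad\eta=\min\Big\{\frac12\sqrt{\frac Kn},\ \frac1{2k}\Big\}.$$
For each block, independently draw a uniformly random set $G$ of $k$ arms. At each round, independently draw a winner $w$ uniformly from $G$ and toss a fair coin.

- On heads, use the order $w\succ G\setminus\{w\}\succ[K]\setminus G$. Let $w$ beat each arm outside $G$ by $(k-1)\eta$.
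- On tails, use the order $w\succ[K]\setminus G\succ G\setminus\{w\}$. Let $w$ and each arm outside $G$ beat each arm of $G\setminus\{w\}$ by $\eta$.

Both matrices satisfy SST, by the same check as in Theorem 5. All winners lie in $G$, and arms in $G$ have regret at most $\eta$ per round. For $2\le\ell\le n$,
$$\eta\ell\le\tfrac12\sqrt{K\ell}<\sqrt{K(\ell-1)},$$
so each block is calm.

Given $G$, the mean gap between $a\in G$ and $b\notin G$ is
$$\frac12\cdot\frac1k(k-1)\eta-\frac12\cdot\frac{k-1}k\eta=0.$$
All other mean gaps vanish by symmetry. The outcomes are therefore fair coins independent of $G$, and each played arm lies outside $G$ with probability at least $\frac12$. Such an arm has expected regret $(k-1)\eta/2$. Hence
$$\mathbb E[\mathrm{DR}(T)]\ge\frac{T(k-1)\eta}4=\Omega\big(\min\{T,K^{3/2}\sqrt{MT}\}\big).$$

**Upper bound.** The claim is trivial if $T\le8KM$. Otherwise we use the following result of Saha and Gupta (2022, Theorem 4.1). For arbitrary preferences and any fixed sequence of arms $(u_t)$ with at most $S$ constant pieces, their algorithm DEX3.S, tuned with $S$, satisfies
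$$\mathbb E\sum_{t=1}^T\frac{\delta_t(u_t,i_t)+\delta_t(u_t,j_t)}2=O\big(\sqrt{SKT}\log(KT)\big).\tag{5}$$
Run it with $S=2M$.

Fix a partition into at most $M$ calm intervals. For each arm $a$, define a sequence $(u_t^a)$ as follows. Within each interval, it equals the interval's first winner until $a$ first becomes the winner, and equals $a$ from that round on.

This sequence has at most $2M$ pieces. By calmness, a piece of length $\ell$ has total regret at most $\sqrt{K\ell}$. Cauchy–Schwarz gives $\sum_tr_t(u_t^a)\le\sqrt{2KMT}$.

By Lemma 3, $\delta_t(u,b)+r_t(u)\ge0$ for all arms $u$ and $b$. For $a=a_t^*$ we have $u_t^a=a_t^*$, and this expression equals $r_t(b)$. Therefore
$$r_t(b)\le\sum_{a=1}^K\big(\delta_t(u_t^a,b)+r_t(u_t^a)\big).$$
Apply this to both played arms, sum over $t$, and use (5) for each of the $K$ sequences. This gives $\mathbb E[\mathrm{DR}(T)]=O(K^{3/2}\sqrt{MT}\log(KT))$. ∎
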